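# An Approximation Scheme for Connected Ellipsoidal Uncertainty with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected uncertainty sets let the ellipsoid of each period depend on earlier realizations. When the covariance is connected, the reformulation of Nohadani and Sharma is exponentially large, conservative by an unknown amount, and limited to scalar coefficients and fixed centers. We allow affinely connected centers, and covariances that respond quadratically to past deviations through a fixed number of matrices per lag. This includes the standard BEKK-GARCH model. We assume that the response, relative to the baseline covariance, decays geometrically in the lag with fixed constants. The worst-case covariances may still grow exponentially. For every fixed $\varepsilon>0$, we construct in polynomial time second-order cone constraints that imply a given robust linear constraint, and that are implied by it once all radii are multiplied by $1+\varepsilon$. No such guarantee is possible for the worst-case value unless P = NP: in the same class, it is NP-hard to approximate within $\exp(T^{1-\xi})$, where $T$ is the horizon and $\xi>0$ is fixed. The degree of our polynomial grows rapidly with $1/\varepsilon$. Under Gap-ETH, it must grow at least almost linearly.

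## 1. Introduction

Decisions in finance, energy and inventory management often have to remain feasible over many periods in which volatility clusters. A large deviation today widens the range of tomorrow's deviations, both for the same quantity and for related ones. Robust optimization (RO) describes such ranges by uncertainty sets (Ben-Tal et al. 2009). Nohadani and Sharma (2022) introduced *connected* sets, whose parameters are explicit functions of earlier realizations.

For vector-valued data, a standard model of volatility clustering is the BEKK update of Engle and Kroner (1995),
$$
\Sigma_t=C_t+A_t\Sigma_{t-1}A_t^\top+F_te_{t-1}e_{t-1}^\top F_t^\top,\qquad \Sigma_1=C_1. \tag{1}
$$
Here $C_t\succeq0$, and $e_t$ is the deviation from the forecast in period $t$. In the corresponding connected set, an adversary picks $e_t$ from an ellipsoid of shape $\Sigma_t$. Each choice reshapes all later ellipsoids, so the set of paths is nonconvex.

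This paper asks whether a linear constraint over this set can be replaced by a convex system of polynomial size with almost no added conservatism. The answer is yes if the influence of old deviations fades and conservatism is measured by the radii of the sets.

### 1.1. Background on Connected Covariances

Linear dependence on the past preserves convexity. Lorca and Sun (2015, 2017) use this to build dynamic sets for power systems, and Nohadani and Sharma (2022, Theorem 1) give an exact counterpart for ellipsoids with connected centers. On the distributional side, Xin and Goldberg (2015) solve an inventory model with martingale demand.

Connected covariances are treated by Nohadani and Sharma (2022, Theorem 2) when $A_t$ and $F_t$ are multiples of the identity. Their reformulation has $2^{T(T-1)/2}$ constraints and no bound on its conservatism. They leave open the case in which centers and covariances change together.

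### 1.2. Positioning

The closest work is that theorem. Our reformulation has polynomial size, allows matrix coefficients and connected centers, and has a prescribed accuracy. In return, it requires a condition on the memory of the update. We know of no earlier approximation scheme for the matrix update (1).

We measure accuracy by the level of conservativeness of Ben-Tal and Nemirovski (2002). Kotsalis et al. (2020) obtain guarantees of this kind over a finite horizon for disturbance sets that are fixed in advance.

The proofs borrow several known ideas. Averaging over shifted windows is the technique of Hochbaum and Maass (1985) and Baker (1994). Propagating a convex body through matrix products and simplifying it periodically comes from work on the joint spectral radius (Protasov 1996; see also Ando and Shih 1998, Blondel and Nesterov 2005). The simplification is a variant of the rounding of Khachiyan (1996). Our lower bounds are in the spirit of those for matrix products by Condon (1993) and Tsitsiklis and Blondel (1997).

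The main new ingredient is Proposition 2. It shows that a slightly larger radius amplifies every long-range effect exponentially, unless that effect is already negligible.

### 1.3. Examples

**(a) Example for the growth of the sets.** Consider the scalar update $\Sigma_t=1+0.9\,\Sigma_{t-1}+0.05\,e_{t-1}^2$ with $|e_t|\le r\Sigma_t^{1/2}$. The underlying time series is stationary. The worst-case variance, however, grows at the rate $0.9+0.05r^2$, which exceeds one when $r>\sqrt2$. Thus the distant past cannot simply be discarded, even for a stationary model and a moderate radius.

**(b) Example for the choices of the adversary.** Suppose that $\Sigma_t=zz^\top$, the radii are one, and the intercepts vanish. Let
$$
(A_{t+1},F_{t+1})=(M_0,M_1),\qquad (A_{t+2},F_{t+2})=(0,I).
$$
The reachable matrices $\Sigma_{t+2}$ are then exactly $z'z'^\top$ with
$$
z'=(\alpha_0M_0+\alpha_1M_1)z,\qquad \alpha_0^2+\alpha_1^2\le1. \tag{2}
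$$
By repeating this pattern, the adversary selects the factors of a long matrix product. Section 3 uses this to prove hardness.

### 1.4. Accuracy in the Value vs. Accuracy in the Radius

In Example (a), a small change in $r$ changes the protection term by a factor that is exponential in the horizon. The radius is also the quantity that the modeler chooses. We therefore use the following standard notion.

**Definition 1 (Level of conservativeness).** A constraint system is a *safe approximation with level* $\rho$ of a robust constraint if two conditions hold. Every solution of the system is robustly feasible. Every decision that is robustly feasible after all radii are multiplied by $\rho$ solves the system.

### 1.5. Contributions

- For every fixed $\varepsilon>0$, we give a polynomial-size second-order cone approximation with level $1+\varepsilon$. It requires a fixed number of feedback matrices per lag and geometrically fading memory with fixed constants (Theorem 1).
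- We obtain the same result without fading memory in two cases: a fixed number of lags, and scalar updates whose feedback is at least a fixed fraction of their memory (Theorem 2).
- Within the class of Theorem 1, we show that the worst-case value is NP-hard to approximate within nearly exponential factors. Under Gap-ETH, the degree of any scheme must also grow as $\varepsilon$ decreases (Theorem 3).

These are complexity results. The degree of the polynomial in Theorem 1 is doubly exponential in $1/\varepsilon$, and we do not claim practical efficiency.

**Notation.** The horizon is $T$, and each deviation lies in $\mathbb R^n$. Unmarked norms are Euclidean or spectral. For $H\succeq0$, let $E(H)=\{H^{1/2}u:\|u\|\le1\}$. Its support function is $\|y\|_H=(y^\top Hy)^{1/2}$. A *norm formula* is a function built from such seminorms of linear expressions by sums, maxima and nonnegative multiples. Its epigraph has a second-order cone representation of size polynomial in that of the formula. All input data are rational.

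## 2. Connected Covariances with RO

### 2.1. Model

We study the constraint
$$
\sum_{t=1}^Td_t^\top x_t\le B\qquad\text{for all } d \text{ with } d_t\in\mu_t+\rho E(\Sigma_t),\ t=1,\dots,T. \tag{C-RO}
$$
The center $\mu_t$ is any affine function of $d_1,\dots,d_{t-1}$. With $e_t=d_t-\mu_t$, the covariance is
$$
\Sigma_t=S_t+\sum_{s<t}\sum_{i=1}^kG_{tsi}\,e_se_s^\top G_{tsi}^\top. \tag{M}
$$
The *baseline* $S_t\succeq0$ is the covariance when all earlier deviations vanish. Nominal radii are absorbed into $S_t$ and $G_{tsi}$. Hence $\rho=1$ gives the constraint of interest, and $\rho>1$ enlarges every radius by the same factor.

Unrolling (1) gives (M) with $k=1$ and
$$
S_t=C_t+A_tS_{t-1}A_t^\top,\qquad G_{ts1}=A_t\cdots A_{s+2}F_{s+1}.
$$
Higher-order GARCH updates with scalar coefficients also have the form (M).

Let $\mathcal U(\rho)$ be the set of paths with $e_t\in\rho E(\Sigma_t)$ for all $t$, and let
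$$
V(y;\rho)=\max_{e\in\mathcal U(\rho)}\sum_ty_t^\top e_t .
$$
Forward substitution of the centers gives $d=\bar d+\Psi e$, where $\bar d$ and $\Psi$ are computable in polynomial time. The robust counterpart of (C-RO) is therefore
$$
\bar d^\top x+V(\Psi^\top x;\rho)\le B. \tag{RC}
$$
It remains to approximate $V$ simultaneously for all $y$.

**Assumption 1 (Fading memory).** There are $\lambda\in(0,1)$ and $\kappa\ge1$ such that
$$
\sum_{i=1}^kG_{tsi}S_sG_{tsi}^\top\preceq\kappa^2\lambda^{2(t-s)}S_t\qquad\text{for all } s<t.
$$

A time-invariant update (1) satisfies this assumption, with constants independent of $T$, whenever $C\succ0$ and $A$ has spectral radius below one. Indeed, $S_t\succeq C$, the sequence $S_t$ is bounded, and $A^mF$ decays geometrically. The feedback need not be small, so Example (a) is covered for every $r$.

**Theorem 1.** *Fix $k$, $\lambda$, $\kappa$ and $\varepsilon>0$. Given a model (M) that satisfies Assumption 1, one can construct in polynomial time a norm formula $W$ such that*
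$$
V(y;1)\le W(y)\le V(y;1+\varepsilon)\qquad\text{for all } y.
$$
*Hence $\bar d^\top x+W(\Psi^\top x)\le B$ is a safe approximation of (C-RO) with level $1+\varepsilon$.*

Sections 2.2–2.5 construct $W$ without using Assumption 1. Section 2.6 uses the assumption to bound the conservatism.

### 2.2. Chains of Periods

For $\varphi\in\mathbb R^k$, write $G_{ts}(\varphi)=\sum_i\varphi_iG_{tsi}$. Recall that
$$
E\Big(\sum_jB_jB_j^\top\Big)=\Big\{\sum_jB_ju_j:\sum_j\|u_j\|^2\le1\Big\}.
$$
Thus $e\in\mathcal U(\rho)$ if and only if there are scalars $v_t$, vectors $z_t\in E(S_t)$ and *rows* $\theta_t=(\theta_{ts})_{s<t}$, with $\theta_{ts}\in\mathbb R^k$, such that
$$
e_t=v_tz_t+\sum_{s<t}G_{ts}(\theta_{ts})e_s,\qquad v_t^2+\|\theta_t\|^2\le\rho^2. \tag{3}
$$

A *chain* from $s$ to $t$ is a sequence $s=t_0<\dots<t_h=t$. Its *edges* are the pairs $(t_{j-1},t_j)$, and the *lag* of such an edge is $t_j-t_{j-1}$. Set $\Phi_{ss}=I$ and
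$$
\Phi_{ts}(\theta)=\sum_{\text{chains from } s \text{ to } t}G_{t_ht_{h-1}}(\theta_{t_ht_{h-1}})\cdots G_{t_1t_0}(\theta_{t_1t_0}).
$$
Solving (3) gives
$$
e_t=\sum_{s\le t}v_s\Phi_{ts}(\theta)z_s. \tag{4}
$$
A chain visits each period at most once. For fixed $z$, expression (4) is therefore affine in each pair $(v_j,\theta_j)$ separately.

For an interval $\mathcal I$ of periods, let $V_{\mathcal I}(y;\rho)$ be the worst-case value of the model (M) restricted to $\mathcal I$. By (4),
$$
V_{\mathcal I}(y;\rho)=\max_{v,\theta}\ \sum_{s\in \mathcal I}|v_s|\,\Big\|\sum_{t\in \mathcal I,\,t\ge s}\Phi_{ts}(\theta)^\top y_t\Big\|_{S_s}, \tag{5}
$$
subject to the norm bounds in (3). The largest effect of period $s$ on period $t\ge s$ is
$$
N_{st}(y_t;\rho)=\max\big\{\|\Phi_{ts}(\theta)^\top y_t\|_{S_s}:\ \|\theta_j\|\le\rho\text{ for all } j\big\}.
$$
In particular, $N_{tt}(y_t;\rho)=\|y_t\|_{S_t}$.

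**Lemma 1.** *Let $\rho\ge1$.*

*(a) For any family of disjoint intervals, $\sum_{\mathcal I}V_{\mathcal I}(y;\rho)\le V(y;\rho)$.*

*(b) For each $\ell\ge0$, $\sum_{t-s=\ell}N_{st}(y_t;\rho)\le(\ell+1)V(y;\rho)$.*

*(c) $\rho V(y;1)\le V(y;\rho)$.*

*Proof.* (a) Concatenate maximizing paths of the intervals and use zero elsewhere. All terms of (M) are positive semidefinite, so the resulting path is feasible.

(b) On the interval $[s,t]$, take $v_s=1$, all other $v_j=0$, and $\theta,z_s$ attaining $N_{st}$. The covariances do not depend on the signs of the deviations, so we can make every $y_j^\top e_j$ nonnegative. This gives $N_{st}\le V_{[s,t]}$. The intervals with $t-s=\ell$ split into $\ell+1$ disjoint families, and (a) applies to each.

(c) Multiplying a path by $\rho$ does not decrease any covariance. Hence $\rho\,\mathcal U(1)\subseteq\mathcal U(\rho)$. ∎

### 2.3. Short-Range Dependence

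An *$\omega$-grid* is a finite set $\Theta$ of rational points in a unit ball such that $0\in\Theta$ and $(1+\omega)\operatorname{conv}\Theta$ contains the ball. A sufficiently fine lattice provides one. Its size depends only on $\omega$ and the dimension.

**Lemma 2.** *Let $\phi$ be a vector-valued function of $h$ arguments that is affine in each. If all arguments lie in unit balls, then the value of $\phi$ lies in*
$$
(1+2\omega)^h\operatorname{conv}\{\pm\phi(\vartheta_1,\dots,\vartheta_h):\text{ each }\vartheta_j\text{ lies in the }\omega\text{-grid of its ball}\}.
$$

*Proof.* A point of the ball can be written as $(1+\omega)\sum_ip_i\vartheta_i-\omega\cdot0$, where $p$ is a probability vector on the grid. This is an affine combination whose coefficients have absolute sum $1+2\omega$. Expand each argument in turn. ∎

Suppose that $\mathcal I$ has at most $L$ periods. Each pair $(v_j,\theta_j)$ in (5) then has at most $kL$ entries. Let $\widetilde V_{\mathcal I}$ be the maximum in (5) with these pairs restricted to $\omega$-grids. It is a norm formula, and the number of its terms depends only on $k$, $L$ and $\omega$. Applying Lemma 2 to (4) for fixed $z$ gives
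$$
\widetilde V_{\mathcal I}(y)\le V_{\mathcal I}(y;1)\le(1+2\omega)^L\,\widetilde V_{\mathcal I}(y). \tag{6}
$$

### 2.4. Long-Range Dependence

When $t-s$ is large, the rows cannot be enumerated. We instead approximate $N_{st}$ within a factor that grows slowly with $t-s$. The next lemma keeps the description small.

**Lemma 3.** *Given positive semidefinite $m\times m$ matrices $H_1,\dots,H_R$, one can find in polynomial time a convex combination $\bar H$ with $H_i\preceq4m\bar H$ for all $i$. The bit length of the weights is polynomial in $m$ and $\log R$.*

*Proof.* Start from the average $\bar H_0$ and work on its range. While some $i$ has $\operatorname{tr}(\bar H^{-1}H_i)>4m$, replace $\bar H$ by $(1-\frac1{2m})\bar H+\frac1{2m}H_i$. Each update multiplies the determinant by at least $(1-\frac1{2m})^m(1+2)\ge\frac32$. Every iterate is at most $R\bar H_0$, so there are at most $m\log_{3/2}R$ updates. At termination, the trace bounds imply the matrix inequalities. ∎

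**Lemma 4.** *Fix $k$ and an integer $Q\ge1$. For all $s<t$, one can construct in polynomial time a norm formula $\widehat N_{st}$ such that*
$$
N_{st}(\,\cdot\,;1)\le\widehat N_{st}\le k\,(6Q+6)^{1+(t-s)/Q}\,N_{st}(\,\cdot\,;1).
$$

*Proof.* We track the effect of the past on all future periods at once. Let $\Gamma_j(\varphi)$ be the $nT\times n$ matrix whose block $i$ is $G_{ij}(\varphi)$ for $i>j$ and zero otherwise. Let $\Pi_i$ extract block $i$ of a vector in $\mathbb R^{nT}$.

For $\tau\ge s$, let $Z_\tau$ be the convex hull of the vectors
$$
\sum_{j=s}^\tau\Gamma_j(\varphi_j)e_j,\qquad e_j=\Phi_{js}(\theta)z, \tag{7}
$$
where $z\in E(S_s)$, all rows of $\theta$ have norm at most one, and $\sum_j\|\varphi_j\|^2\le1$. This set is symmetric. Since $\varphi$ can play the role of row $t$, the support function of $\Pi_tZ_{t-1}$ is $N_{st}(\,\cdot\,;1)$.

*One block of periods.* Let $\tau<\tau'\le\tau+Q$, and consider a vector (7) for $\tau'$. For $\tau<j\le\tau'$,
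$$
e_j=\Pi_jw_j+\sum_{\tau<i<j}G_{ji}(\theta_{ji})e_i,\qquad w_j=\sum_{i=s}^\tau\Gamma_i(\theta_{ji})e_i\in Z_\tau .
$$
The vector (7) therefore equals $w_0+\sum_{j=\tau+1}^{\tau'}M_jw_j$, where $w_0\in Z_\tau$ and
$$
M_j=\sum_{i=j}^{\tau'}\Gamma_i(\varphi_i)\Phi_{ij}(\theta)\Pi_j. \tag{8}
$$

Conversely, every matrix (8) maps $Z_\tau$ into $Z_{\tau'}$. To see this, take a generator $w=\sum_{i=s}^{\tau}\Gamma_i(\psi_i)e_i$ of $Z_\tau$. Use $\psi$, padded with zeros, as row $j$. In the later rows and in $\varphi$, set to zero all entries that refer to periods before $j$. The resulting vector (7) is $M_jw$. We also have $Z_\tau\subseteq Z_{\tau'}$.

The matrix (8) is affine in each of at most $Q$ vectors from unit balls of dimension at most $kQ$. Let $\mathcal M$ consist of the identity and all matrices (8) whose parameters lie in $\frac1{2Q}$-grids. Its cardinality is bounded by a constant $R_0=R_0(k,Q)$. Since $(1+1/Q)^Q<3$, Lemma 2 yields
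$$
\operatorname{conv}(\mathcal MZ_\tau)\subseteq Z_{\tau'}\subseteq3(Q+1)\operatorname{conv}(\mathcal MZ_\tau). \tag{9}
$$

*Iteration.* For a finite family $\mathcal H$ of positive semidefinite matrices, let $K(\mathcal H)=\operatorname{conv}\bigcup_{H\in\mathcal H}E(H)$. Start with the $k$ matrices $\Gamma_s(\varphi)S_s\Gamma_s(\varphi)^\top$, where $\varphi$ runs through the coordinate vectors. Then $K(\mathcal H)\subseteq Z_s\subseteq kK(\mathcal H)$.

Advance from $s$ to $t-1$ in $b=\lceil(t-1-s)/Q\rceil$ blocks. For each block, replace $\mathcal H$ by $\{MHM^\top:M\in\mathcal M,\ H\in\mathcal H\}$.

Let $D=\lceil\log_2(2\sqrt{nT})\rceil$. After every $D$ blocks, replace $\mathcal H$ by the single matrix $\bar H$ of Lemma 3. Comparing support functions shows that
$$
E(\bar H)\subseteq K(\mathcal H)\subseteq2\sqrt{nT}\,E(\bar H)\subseteq2^DE(\bar H).
$$
This simplification thus costs at most a factor of two per block. Together with (9), the final family satisfies
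$$
K(\mathcal H)\subseteq Z_{t-1}\subseteq k(6Q+6)^bK(\mathcal H).
$$
The claimed inequalities hold for
$$
\widehat N_{st}(y_t)=k(6Q+6)^b\max_{H\in\mathcal H}\|\Pi_t^\top y_t\|_H .
$$

No family has more than $kR_0^D$ members, which is polynomial in $nT$. Each block multiplies by matrices and weights of polynomial bit length. The bit lengths therefore grow additively, and the construction takes polynomial time. ∎

### 2.5. Conservative Reformulation

We now combine the two ranges.

**Proposition 1.** *Fix $k$, $\eta>0$ and a rational $\zeta>0$. For every model (M), one can construct in polynomial time a norm formula $W$ such that*
$$
V(y;1)\le W(y)\le(1+\zeta)V(y;1)+\zeta\sum_{s<t}\mathrm e^{\eta(t-s)}N_{st}(y_t;1).
$$

*Proof.* Choose integers $Q$ and $L$, and then $\omega>0$, so that
$$
6Q+6\le \mathrm e^{\eta Q/2},\qquad L\ge\frac{2k(6Q+6)}{\eta\zeta},\qquad(1+2\omega)^L\le1+\zeta .
$$
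For $2-L\le j\le T$, consider the window $\mathcal I_j=[j,j+L-1]\cap[1,T]$. Define
$$
W(y)=\frac{1+\zeta}L\sum_j\widetilde V_{\mathcal I_j}(y)+\sum_{s<t}\min\Big\{1,\frac{t-s}L\Big\}\widehat N_{st}(y_t). \tag{W}
$$

*Safety.* Take $e\in\mathcal U(1)$ in the form (4), and put $f_{st}=v_sy_t^\top\Phi_{ts}(\theta)z_s$. A pair $s\le t$ lies in exactly $\max\{0,L-(t-s)\}$ windows. Hence
$$
\sum_ty_t^\top e_t=\frac1L\sum_j\sum_{\substack{s,t\in \mathcal I_j\\ s\le t}}f_{st}+\sum_{s<t}\min\Big\{1,\frac{t-s}L\Big\}f_{st}.
$$
The sum over $\mathcal I_j$ is at most $V_{\mathcal I_j}(y;1)$, and $f_{st}\le N_{st}(y_t;1)$. By (6) and Lemma 4, the right-hand side is at most $W(y)$.

*Upper bound.* The windows split into $L$ disjoint families. By (6) and Lemma 1(a), the first part of (W) is at most $(1+\zeta)V(y;1)$. For $\ell=t-s$, Lemma 4 and the inequality $\ell\le(2/\eta)\mathrm e^{\eta\ell/2}$ give
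$$
\frac\ell L\,\widehat N_{st}(y_t)\le\frac{k(6Q+6)}L\,\ell\,\mathrm e^{\eta\ell/2}N_{st}(y_t;1)\le\zeta\,\mathrm e^{\eta\ell}N_{st}(y_t;1).\qquad∎
$$

The first part of (W) resolves the interactions within each window. The second part protects against every effect that a window boundary cuts. It remains to show that a slightly larger radius pays for the second part.

### 2.6. Effect of the Radius

It is not enough to multiply every row by $1+\varepsilon$. Chains with different numbers of edges would gain different factors, and their contributions could cancel. Multiplying each edge of lag $m$ by $\chi^m$ gives all chains the same factor, but it violates the norm bounds on long edges.

We therefore group the chains by their long edges and rescale only the short ones. The threshold between long and short has to depend on the chain.

**Proposition 2.** *Under Assumption 1, for every $\varepsilon>0$ there are $c,\eta>0$, depending only on $\lambda$, $\kappa$ and $\varepsilon$, such that for all $s<t$ and all $y_t$,*
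$$
N_{st}(y_t;1)\le c\,\mathrm e^{-2\eta(t-s)}\big(N_{st}(y_t;1+\varepsilon)+\|y_t\|_{S_t}\big). \tag{10}
$$

*Proof.* Let $\ell=t-s$, and let $Y$ be the sum in parentheses in (10). Fix $z\in E(S_s)$ and rows $\theta$ of norm at most one. Write $y_t^\top\Phi_{ts}(\theta)z=\sum_\pi f_\pi$, with one term for each chain $\pi$ from $s$ to $t$.

For $\|\varphi\|\le1$, Assumption 1 and the Cauchy–Schwarz inequality give $G_{ji}(\varphi)E(S_i)\subseteq\kappa\lambda^{j-i}E(S_j)$. A chain with $h$ edges therefore satisfies
$$
|f_\pi|\le\kappa^h\lambda^\ell\|y_t\|_{S_t}. \tag{11}
$$

Define positive constants $\delta$ and $\gamma$ by
$$
(2\kappa)^{2\delta}=\lambda^{-1/2},\qquad5\gamma=\min\Big\{\delta\ln(1+\varepsilon),\ \tfrac12\ln\tfrac1\lambda\Big\}.
$$
Let $J\ge\max\{1/\delta,1/\gamma\}$ be an integer. The *$J$-skeleton* of a chain is the set of its edges of lag greater than $J$. For such a skeleton $\sigma$, let $f_{J,\sigma}$ be the sum of $f_\pi$ over all chains with $J$-skeleton $\sigma$.

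*Step 1: Each skeleton contributes little.* We claim that
$$
|f_{J,\sigma}|\le \mathrm e^{-5\gamma\ell/J}\,Y. \tag{12}
$$
Let $g$ be $\ell$ minus the total lag of the edges of $\sigma$.

Suppose first that $g\le\delta\ell$. At most $2^g$ chains have skeleton $\sigma$. Each has at most $g+\ell/J\le2\delta\ell$ edges. By (11),
$$
|f_{J,\sigma}|\le(2\kappa)^{2\delta\ell}\lambda^\ell\|y_t\|_{S_t}=\lambda^{\ell/2}\|y_t\|_{S_t},
$$
which implies (12).

Suppose next that $g>\delta\ell$. Define $\theta'$ from $\theta$ as follows:

- Keep the parameters of the edges of $\sigma$.
- On each edge of lag $m\le J$ that shares no unit time step with an edge of $\sigma$, multiply the parameter by $(1+\varepsilon)^{m/J}$.
- Set all other parameters to zero.

Every row of $\theta'$ has norm at most $1+\varepsilon$. A chain of retained edges must use every edge of $\sigma$, because no other retained edge covers those time steps. The chains of retained edges are thus exactly those with skeleton $\sigma$. In each of them, the short edges have total lag $g$. Consequently,
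$$
y_t^\top\Phi_{ts}(\theta')z=(1+\varepsilon)^{g/J}f_{J,\sigma}.
$$
The left-hand side is at most $N_{st}(y_t;1+\varepsilon)$ in absolute value, and (12) follows.

*Step 2: There are few light skeletons.* Let $w(\sigma)$ be the sum of the natural logarithms of the lags in $\sigma$. Call a $J$-skeleton *light* if $w(\sigma)\le\gamma\ell/J$.

A skeleton is specified by choosing, at each of $\ell$ starting periods, either no edge or a lag greater than $J$. Hence
$$
\sum_\sigma \mathrm e^{-3w(\sigma)}\le\Big(1+\sum_{m>J}m^{-3}\Big)^\ell\le \mathrm e^{\ell/(2J^2)}\le \mathrm e^{\gamma\ell/J}.
$$
There are therefore at most $\mathrm e^{4\gamma\ell/J}$ light $J$-skeletons.

*Step 3: Every chain is light at some bounded threshold.* Choose integers $1\le j_0\le j_1$ with
$$
2^{j_0}\ge\max\{1/\delta,1/\gamma\},\qquad\gamma\sum_{j=j_0}^{j_1}\frac1j\ge5 .
$$
Fix a chain, and let $\sigma_j$ be its $2^j$-skeleton. We use the inequality $\sum_{j=1}^i2^j/j\le3\cdot2^i/i$. It holds for $i\le3$ by inspection, and then by induction because $3/i\le4/(i+1)$ for $i\ge3$.

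Consider the sum $\sum_{j\ge1}(2^j/j)\,w(\sigma_j)$. Edges of lag at most two do not contribute to it. An edge of lag $m$ with $2^i<m\le2^{i+1}$ contributes at most
$$
(i+1)\ln2\cdot\frac{3\cdot2^i}i\le5m .
$$
The lags add up to $\ell$, so the sum is at most $5\ell$. If no $\sigma_j$ with $j_0\le j\le j_1$ were light, the sum would exceed $\gamma\ell\sum_{j=j_0}^{j_1}1/j\ge5\ell$. Hence one of them is light.

*Step 4: Partition of the chains.* Assign to each chain the largest $j\in[j_0,j_1]$ for which $\sigma_j$ is light. The skeleton $\sigma_j$ determines $\sigma_{j'}$ for all $j'\ge j$. Thus, if a chain is assigned $j$, so is every chain with the same $2^j$-skeleton.

It follows that $\sum_\pi f_\pi$ is a sum of complete groups $f_{2^j,\sigma}$, each with $\sigma$ light and each occurring once. Steps 1 and 2 give
$$
\Big|\sum_\pi f_\pi\Big|\le\sum_{j=j_0}^{j_1}\mathrm e^{-\gamma\ell/2^j}\,Y\le j_1\,\mathrm e^{-\gamma\ell/2^{j_1}}\,Y .
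$$
Maximizing over $z$ and $\theta$ proves (10) with $c=j_1$ and $2\eta=\gamma2^{-j_1}$. ∎

*Proof of Theorem 1.* Take $c$ and $\eta$ from Proposition 2. Apply Lemma 1(b) at radius $1+\varepsilon$, once with $\ell=t-s$ and once with $\ell=0$. This gives
$$
\sum_{s<t}\mathrm e^{\eta(t-s)}N_{st}(y_t;1)\le c'\,V(y;1+\varepsilon),\qquad c'=c\sum_{\ell\ge1}(\ell+2)\mathrm e^{-\eta\ell}<\infty .
$$
By Proposition 1 and Lemma 1(c),
$$
V(y;1)\le W(y)\le\Big(\frac{1+\zeta}{1+\varepsilon}+\zeta c'\Big)V(y;1+\varepsilon).
$$
Choose $\zeta$ so small that the factor in parentheses is at most one. All constants depend only on $k$, $\lambda$, $\kappa$ and $\varepsilon$. ∎

**Remark.** If the sets do not explode, Theorem 1 also controls the value. Suppose that the double sum in (M) is at most $\Lambda S_t$ along every path of $\mathcal U(\rho)$. Dividing such a path by $(\rho^2+(\rho^2-1)\Lambda)^{1/2}$ gives a path of $\mathcal U(1)$. For $\rho=1+\varepsilon$, the formula $W$ is therefore within this factor of $V(\,\cdot\,;1)$.

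### 2.7. Finite Lags and Scalar Updates

Assumption 1 was used only to obtain (10). In two further cases, that inequality holds with no restriction on the baselines and no upper bound on the feedback.

**Theorem 2.** *Fix $\varepsilon>0$. The conclusion of Theorem 1 holds without Assumption 1 in each of the following cases.*

*(a) The integers $k$ and $q$ are fixed, and $G_{tsi}=0$ whenever $t-s>q$.*

*(b) After the radii are absorbed, the update is (1) with $A_t=a_tI$ and $F_t=f_tI$, where $f_t\ge\alpha a_t\ge0$ for a fixed $\alpha>0$. In this case, $W$ needs only $O(T^2)$ norms, with a constant depending on $\alpha$ and $\varepsilon$.*

*Proof.* Let $\rho=1+\varepsilon$.

(a) Multiply the parameter of each edge of lag $m\le q$ by $\rho^{m/q}$. Row norms grow by at most $\rho$, and $\Phi_{ts}$ is multiplied by $\rho^{(t-s)/q}$. Thus $N_{st}(y_t;1)\le\rho^{-(t-s)/q}N_{st}(y_t;\rho)$.

(b) All deviations generated by $z\in E(S_s)$ are multiples of $z$, and it is optimal to make each as long as possible. Hence, for $s<t$,
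$$
N_{st}(y_t;\rho)=\rho f_{s+1}\prod_{j=s+2}^t(a_j^2+\rho^2f_j^2)^{1/2}\,\|y_t\|_{S_s}.
$$
When the radius grows from $1$ to $\rho$, each of the $t-s$ scalar factors grows by a factor of at least $(1+(\rho^2-1)\alpha^2/(1+\alpha^2))^{1/2}$. Moreover, $N_{st}(\,\cdot\,;1)$ is a single seminorm and can serve as $\widehat N_{st}$.

In both cases (10) holds, and the proof of Theorem 1 applies. ∎

Part (b) concerns the scalar model of Nohadani and Sharma. Under the stated condition, it replaces their $2^{T(T-1)/2}$ constraints by quadratically many, while also allowing connected centers.

## 3. Limits of Tractability

Consider the problem of distinguishing satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\nu M$ clauses. By the PCP theorem (Arora et al. 1998), this is NP-hard for some $\nu>0$. The Gap Exponential Time Hypothesis, or Gap-ETH, states that for some $\nu,c_0>0$ it cannot be solved in time $O(2^{c_0M})$ (Dinur 2016, Manurangsi and Raghavendra 2017).

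**Theorem 3.** *Consider updates (1) with $C_t=I$, $\|A_t\|\le1$, $\|F_t\|\le2$, and no two consecutive $A_t$ nonzero. They satisfy Assumption 1 with $k=1$, $\lambda=1/2$ and $\kappa=12$.*

*(a) For every fixed $\xi\in(0,1)$, it is NP-hard to approximate $V(y;1)$ within a factor $\exp(T^{1-\xi})$, even when $n\le T$.*

*(b) Assume Gap-ETH. There is $c_1>0$ such that the following holds for all sufficiently small fixed $\varepsilon$. Any algorithm that returns a number in $[V(y;1),V(y;1+\varepsilon)]$ in time $O((\text{input length})^p)$ has*
$$
p\ge\frac{c_1}{\varepsilon\ln(1/\varepsilon)}.
$$

The proof builds on Example (b) and is given in the electronic companion. Part (a) explains why Theorem 1 measures accuracy in the radius. Part (b) shows that the degree of the polynomial has to depend on $\varepsilon$.

**Remark.** Some condition on the update is also necessary. In (1), take $C_1=I$ and $C_t=0$ for $t\ge2$. Let $(A_2,F_2)=(0,I)$ and $(A_t,F_t)=(I,0)$ for $t\ge3$. For $y_1=0$,
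$$
V(y;\rho)=\rho^2\max_{\|u\|\le1}\sum_{t\ge2}|y_t^\top u| .
$$
The maximum is an arbitrary $\ell_2\to\ell_1$ operator norm. It is NP-hard to approximate within any constant below $\sqrt{\pi/2}$ (Briët et al. 2014, Theorem 1.3). Unless P = NP, no polynomial-time construction of a norm formula achieves a fixed level below $(\pi/2)^{1/4}$ for all updates (1).

## 4. RO Application: Static and Affinely Adaptive Decisions

Consider a problem with uncertain constraints indexed by $j$:
$$
\operatorname{OPT}(\rho)=\inf\Big\{c^\top x:\ x\in\mathcal X,\ \ b_j(x)+y_j(x)^\top e\le0\ \ \text{for all } e\in\mathcal U(\rho)\text{ and all } j\Big\},
$$
where $b_j$ and $y_j$ are affine. With binary $\mathcal X$, this includes the multiperiod knapsack problem. It also includes multiperiod linear programs with fixed recourse under affine decision rules, where $x$ collects the coefficients of the rules.

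**Corollary 1.** *Under the hypotheses of Theorem 1 or Theorem 2, replace each uncertain constraint by $b_j(x)+W(y_j(x))\le0$. Every solution of the resulting problem is robustly feasible at $\rho=1$, and its optimal value lies between $\operatorname{OPT}(1)$ and $\operatorname{OPT}(1+\varepsilon)$.*

*Proof.* The new feasible set contains the robust feasible set for $\rho=1+\varepsilon$ and is contained in the one for $\rho=1$. ∎

The formula $W$ depends only on the covariance model and is constructed once. It adds no integer variables. If $\mathcal X$ is a polyhedron, the resulting problem is a second-order cone program of polynomial size.

## 5. Conclusion

With matrix-valued feedback, the worst-case value over connected ellipsoids is NP-hard to approximate even within nearly exponential factors. Nevertheless, under fading memory with fixed constants, robust linear constraints have polynomial-size conic approximations that are exact up to any fixed relative change in the radii. Centers and covariances may change together.

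Several questions remain open. The degree in Theorem 1 is doubly exponential in $1/\varepsilon$, whereas our lower bound is almost linear. The scheme also does not cover updates in which the number of matrices per lag is unbounded. These include radii that depend on past deviations and general matrix updates with several lagged covariances.

## Electronic Companion: Proof of Theorem 3

*Fading memory.* In the stated class, $I\preceq S_t\preceq2I$ and $\|G_{ts1}\|\le2$. Moreover, $G_{ts1}=0$ for $t-s>2$. Hence $G_{ts1}S_sG_{ts1}^\top\preceq8S_t$, and Assumption 1 holds because $12^2/2^4\ge8$.

*Encoding a formula.* Take a 3-CNF formula with $M$ clauses and $N\le3M$ variables. We may assume that $\nu\le1/2$. Fix integers $1\le j\le M$ and $R\ge1$.

Index coordinates by the sets of at most $j$ clauses. Their number $m$ is at most $\min\{2^M,(\mathrm eM/j)^j\}$. For $b\in\{0,1\}$, let $D_{i,b}$ be the diagonal matrix whose entry at a set is $0$ if giving variable $i$ the value $b$ satisfies a clause of that set, and $1$ otherwise. For an assignment $b=(b_1,\dots,b_N)$, the vector $D_{N,b_N}\cdots D_{1,b_1}\mathbf 1$ indicates the sets that consist only of violated clauses.

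Let $P(b)$ be the probability that a uniformly random set of $j$ clauses contains no violated clause. By inclusion–exclusion,
$$
P(b)=w^\top D_{N,b_N}\cdots D_{1,b_1}\mathbf 1 .
$$
Here the entry of $w$ at a set $Z$ is $(-1)^{|Z|}$ times the probability that the random set contains $Z$. Let $P^*=\max_bP(b)$. Then $P^*=1$ for satisfiable formulas, and $P^*\le(1-\nu)^j$ in the negative case.

*One round.* Work in dimension $n=2m$, and identify $\mathbb R^m$ with the first half of the coordinates. Let $u$ be the first coordinate vector. For the moment, ignore the intercepts and describe a covariance $zz^\top$ by the vector $z$.

A period with $A_t=0$ maps $z$ to $\alpha F_tz$ for any $|\alpha|\le1$. For variable $i$, apply the two-period pattern (2) twice:

- first with $M_0(z,z')=(D_{i,0}z,0)$ and $M_1(z,z')=(0,D_{i,1}z)$;
- then with $M_0(z,z')=(z,0)$ and $M_1(z,z')=(z',0)$.

The result is $(\beta_0D_{i,0}+\beta_1D_{i,1})z$. By the Cauchy–Schwarz inequality, $|\beta_0|+|\beta_1|\le1$. Both pure choices $D_{i,0}z$ and $D_{i,1}z$ are attainable.

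A round starts with one period with $(A_t,F_t)=(0,\mathbf 1u^\top/m)$. It continues with the $4N$ periods for the variables and ends with one period with $(A_t,F_t)=(0,uw^\top/m)$. A round has at most $14M$ periods, and all its matrices have norm at most one.

A round maps $u$ to a multiple of $u$. By multilinearity, the largest attainable absolute multiple is $P^*/m^2$. Over $R$ rounds, it is $H=(P^*/m^2)^R$.

*The instance.* Let $T_0=10MR+2$. In periods $2,\dots,T_0$, set $(A_t,F_t)=(0,2uu^\top)$. Follow these periods by $R$ rounds, so that $T\le26MR$. Let $C_t=I$ for all $t$, let $y_T=u$, and let $y_t=0$ for $t<T$. This instance belongs to the stated class.

The quantity $N_{sT}(u;1)$ is the largest value of $u^\top e_T$ when $e_s\in E(S_s)$, $\Sigma_{s+1}=F_{s+1}e_se_s^\top F_{s+1}^\top$, and the later intercepts are omitted. For $s<T_0$, it equals $2^{T_0-s}H$.

For $T_0\le s<T$, we have $\|\Sigma_{s+1}\|\le2$, and the norm at most doubles in each later period. Also, $S_T=I$. Thus $N_{sT}(u;1)\le2^{(T-s)/2}$ for all $s\ge T_0$, and
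$$
\sum_{s\ge T_0}N_{sT}(u;1)\le4\cdot2^{7MR}=2^{T_0}8^{-MR}.
$$

Dividing the parameter of each edge of lag $\ell$ by $\rho^{\ell}$ shows that $N_{sT}(u;\rho)\le\rho^{T-s}N_{sT}(u;1)$. Together with (4), this yields
$$
V(y;1)\ge2^{T_0-1}H,\qquad V(y;\rho)\le\rho^T\,2^{T_0}\big(H+8^{-MR}\big).
$$

Put $U=2^{T_0-1}m^{-2R}$, and note that $8^{-M}\le(1-\nu)^j/m^2$. For every $\varepsilon\ge0$, we obtain
$$
\begin{aligned}
V(y;1)&\ge U &&\text{in the satisfiable case,}\\
V(y;1+\varepsilon)&\le4U\exp\big((26\varepsilon M-\nu j)R\big) &&\text{in the negative case.}
\end{aligned}\tag{13}
$$

*Part (a).* Take $\varepsilon=0$, $j=1$ and $R=M^h$, where the integer $h$ satisfies $(h+1)(1-\xi)<h$. The instance has polynomial size, and $n=2M+2\le T$. The gap in (13) is $\exp(\nu M^h)/4$. For large $M$, this exceeds $\exp(2T^{1-\xi})$, which proves (a).

*Part (b).* Take $R=1$ and $j=\lceil27\varepsilon M/\nu\rceil$, which is at most $M$ for small $\varepsilon$. In the negative case, (13) gives $V(y;1+\varepsilon)\le4U\mathrm e^{-\varepsilon M}<U$ for large $M$. Comparing the output of the algorithm with $U$ therefore decides the gap problem.

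The instance can be built in time $2^{O(\varepsilon\ln(1/\varepsilon)M)}$, where the implied constant depends only on $\nu$. The gap problem is thus solved in time $2^{O((p+1)\varepsilon\ln(1/\varepsilon)M)}$. Under Gap-ETH, $(p+1)\varepsilon\ln(1/\varepsilon)$ must be bounded below by a positive constant. This proves (b). ∎
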